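# The Asymptotic Number of Swerve Manoeuvres Needed to Overtake on K Lanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the swerves needed when vehicles on a road with $K\ge2$ lanes avoid one another by passing. Longitudinal motions are prescribed, no three vehicles are ever level, and swerves are instantaneous. Suppose that each pair passes at most once and that the number of overtakings per vehicle tends to infinity. If lanes are assigned only once, a fraction $1/K$ of the overtakings require an evasive swerve in the worst case. We show that a vanishing number of planned lane changes per overtaking lowers this fraction to exactly $1-\frac K\pi\sin\frac\pi K$. A randomized rule attains this value to any accuracy without predicting any trajectory. When every lateral move is counted, the worst-case number of swerves per overtaking lies between $1/(2K^2)$ and $\pi^2/(3K^2)$, and equals $2/3$ on two lanes.

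## I. Introduction

A vehicle closing on another can stay behind it or go around it. The Responsibility-Sensitive Safety (RSS) framework [1] gives the distance needed for the first response. De Iaco, Smith and Czarnecki [2] added the second, and obtained a shorter following distance at high speeds. In their scheme the vehicles of a column alternately brake and swerve, and a vehicle that has left its lane does not return.

If the column is packed more tightly, a gently braking vehicle must pass many others, which are also passing one another. One swerve each is then no longer enough. This paper asks how many swerves are needed, and how much each additional lane saves.

Random lanes give a first answer, since two vehicles then meet in the same lane with probability $1/K$. When all pairs meet, no fixed assignment does asymptotically better. We show that occasional reassignment changes the answer to

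$$\gamma_K=1-\frac K\pi\sin\frac\pi K<\frac{\pi^2}{6K^2}.\tag{1}$$

### A. Contributions

All results concern the model of Sections II and III. Longitudinal motions are fixed, overtakings occur one at a time, and swerves take no time.

The first contribution is an online randomized lane rule. Suppose pairs rarely pass more than once and there are many overtakings per vehicle. Then the rule makes arbitrarily few lane changes per overtaking, and its expected fraction of same-lane encounters is arbitrarily close to $\gamma_K$ (Theorem 1).

The second is a matching lower bound for every $K$. It holds for a braking column, even when the whole future is known (Theorem 4).

We also find the exact two-lane rate when pairs pass at most once, and a bound for each vehicle of a braking column. The plans are shown to be executable by kinematic bicycles at sufficiently high speed. A consequence for line arrangements is given in Section V-C.

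### B. Related Work

Analyses of emergency braking and swerving have concentrated on spacing and throughput [1]–[3]. Counts of overtakings in statistically homogeneous traffic go back to Wardrop [4].

The closest work is in graph drawing. Our two-lane problem is the switch minimization problem of Eppstein, van Kreveld, Mumford and Speckmann [5], which is related to via minimization [6]. They give a matching algorithm, and a quadratic lower bound from three families of parallel lines. Our two-lane result follows their approach. Fabila-Monroy [7] shows that a fixed $K$-colouring of the edges of a large dense geometric graph can make the monochromatic fraction of crossings smaller than $1/K$ by some constant. We know of no earlier worst-case bound of order $1/K^2$ for trajectories that may change lane.

The proof borrows three ideas. The constant (1), and averaging over a rotation, come from Sas's theorem on polygons inscribed in convex bodies [8]. Lemma 3 combines the strong separation property of Leclerc and Zelevinsky [9] with a simple form of Dorronsoro's estimate [10]. The lower bound uses de Bruijn's multigrids [11]. We prove what we need of each.

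## II. Preliminaries

### A. Scenarios and Lane Plans

**Definition II.1.** A *scenario* consists of continuous longitudinal positions $x_1,\dots,x_n:[0,T]\to\mathbb R$. These are distinct except at finitely many times in $(0,T)$. At each such time exactly one pair is level, and that pair exchanges order. These events are the *overtakings*, and $X$ denotes their number.

Our main example is the *braking column*

$$x_i(t)=x_i^0+vt-\tfrac12\beta_it^2,\qquad a_{\min,\text{brake}}\le\beta_i\le a_{\max,\text{brake}},\tag{2}$$

observed before any vehicle stops. Here $a_{\min,\text{brake}}<a_{\max,\text{brake}}$ are the comfortable and hard decelerations of RSS.

**Definition II.2.** A *lane plan* gives each vehicle a lane in $\{1,\dots,K\}$, which may change between overtakings. Let $N_l$ be the number of *lane changes*, where a move across $k$ lanes counts $k$ times. A *conflict* is an overtaking between vehicles assigned to the same lane. Let $N_c$ be the number of conflicts.

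A conflict is resolved by swerving into an adjacent lane and back. The total number of swerves is therefore

$$N_s=N_l+2N_c.$$

Initial lanes are chosen freely. Prescribing them adds at most $(K-1)n$ lane changes.

### B. Repeated Overtakings

**Definition II.3.** A *mark* is a vehicle together with a time at which no overtaking occurs. The *repeat number* $p$ is the least number of marks such that, between any two overtakings of the same pair, one of the two vehicles has a mark.

Thus $p=0$ means that each pair passes at most once. This holds in (2), where the gaps are affine in $t^2$. More general RSS responses have small repeat number.

**Lemma 1.** *If the trajectories consist of $N$ phases of constant acceleration in total, then $p=O(N^{3/2}\log^{O(1)}N)$.*

*Proof.* Sharir and Zahl [12, Theorem 1.2] show that $N$ arcs of algebraic curves of bounded degree, with finite pairwise intersections, can be cut into $O(N^{3/2}\log^{O(1)}N)$ open arcs that pairwise meet at most once. Apply this to the phases in the $(t,x)$-plane. Place marks just before and just after every resulting endpoint. ∎

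## III. Problem Formulation

We study the regime in which $X$ is large compared with $n+p$. The task divides into three subproblems.

**Subproblem 1.** Find an *online* rule, one that uses only past overtakings, with few conflicts and negligibly many lane changes.

**Subproblem 2.** Bound the swerves more precisely for two lanes, and for individual vehicles.

**Subproblem 3.** Determine how many conflicts and swerves are unavoidable.

These are treated in Sections IV-A to IV-E, Sections IV-F and IV-G, and Section V-A, respectively. We make the following assumptions.

1. The longitudinal motions do not depend on the lanes or on the rule's random choices.
2. Two vehicles must be in different lanes when they are level. Vehicle length and swerve duration are neglected, as justified in Section V-B.
3. Unlike in [2], a vehicle may swerve repeatedly.

A plan thus avoids collisions for the given motions. It need not maintain RSS distances against other motions.

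## IV. Computing a Lane Plan

### A. The Lane Assignment Rule

Fix integers $R\ge2$ and $J$ with $M=4^J\ge R$. Draw the following independently and uniformly:

- a block size $m\in\{2^{J+1},2^{J+2},\dots,2^{2J}\}$;
- a shift $s\in\{0,\dots,M-1\}$;
- an offset $U\in[0,1]$, and a number $\xi_i\in[0,1]$ for each vehicle.

Rank the vehicles from rear to front. Cut after each rank congruent to $s$ modulo $M$ to form *sections*. Cut after each rank congruent to $s$ modulo $m$ to divide the sections into *blocks*. Complete the end sections with dummy vehicles that take part in no overtaking. An overtaking across a cut causes one *entry* on each side.

**Tickets.** Each section divides time into *periods*, each ending with its $M$th entry. When a period starts, the vehicles in the section receive tickets $M+1,\dots,2M$ from rear to front. The $k$th vehicle to enter from behind receives ticket $M+1-k$. The $k$th to enter from the front receives $2M+k$. A vehicle that leaves the section loses its ticket. The *class* of ticket $i$ is $\lceil Ri/(3M)\rceil\in\{1,\dots,R\}$.

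**Lanes.** Each block divides time into *epochs*. An epoch ends with the block's $m$th entry or with the period, whichever comes first. Let $w_a$ be the fraction of the block in class $a$ when the epoch starts. During the epoch, a vehicle $i$ of class $a$ in the block is given the number

$$q_i=w_1+\dots+w_{a-1}+\xi_iw_a$$

and the lane

$$1+\Big(\Big\lfloor U+\frac K\pi\arccos(1-2q_i)\Big\rfloor\bmod K\Big).\tag{3}$$

The rule is online. Its periods and tickets depend only on $s$ and the scenario, and its epochs depend additionally only on $m$.

Until the end of Section IV-E, $C$ denotes a constant depending only on $R$, and $\|\cdot\|$ is the $\ell^1$ norm on $\mathbb R^R$.

### B. A Balance Identity

Fix $s$, $m$ and an epoch. Let $G_{ab}$ be the probability that two vehicles of classes $a$ and $b$ receive the same lane. Define the antisymmetric matrix

$$\omega_{ab}=\operatorname{sgn}(b-a)\,(G_{ab}-\gamma_K),\qquad|\omega_{ab}|\le1.$$

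The arccosine in (3) is chosen to give the following identity.

**Lemma 2.** *We have $\omega w=0$.*

*Proof.* Write $q=(1-\cos\theta)/2$ and $q'=(1-\cos\theta')/2$, with $\theta,\theta'\in[0,\pi]$. Over the choice of $U$, these numbers receive the same lane with probability $g(\theta'-\theta)$, where

$$g(t)=\Big[1-\frac K\pi\operatorname{dist}(t,\pi\mathbb Z)\Big]_+.$$

Direct integration gives $\int_0^\pi g(t)\sin t\,dt=2\gamma_K$ and $\int_0^\pi g(t)\cos t\,dt=0$. Since $g$ has period $\pi$ and $\sin(\theta'+\pi)=-\sin\theta'$,

$$\int_0^1\operatorname{sgn}(q'-q)\,g(\theta'-\theta)\,dq'=\frac12\int_\theta^{\theta+\pi}g(\theta'-\theta)\sin\theta'\,d\theta'=\gamma_K\cos\theta.$$

Also $\int_0^1\operatorname{sgn}(q'-q)\,dq'=\cos\theta$. Hence, for every $q$,

$$\int_0^1\operatorname{sgn}(q'-q)\big(g(\theta'-\theta)-\gamma_K\big)\,dq'=0.$$

Average this over the number $q$ of a vehicle of class $a$. For $b\ne a$, the $q'$-interval of class $b$ contributes $\omega_{ab}w_b$. The interval of class $a$ contributes zero by antisymmetry. Both statements remain true for intervals of length zero. ∎

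### C. Flatness at Most Scales

Fix a set of $p$ marks as in Definition II.3. A period is *regular* if no vehicle has a mark while it is in the section during that period.

Consider a regular period. Place all $3M$ tickets in a row, initially increasing from rear to front. The middle $M$ places will always show the vehicles in the section, in order. Update the row as follows.

- An overtaking inside the section swaps two neighbouring tickets.
- An entry from behind swaps places $M$ and $M+1$. The outgoing ticket then moves backwards past all unissued rear tickets.
- An entry from the front is treated symmetrically.

*Every swap moves a smaller ticket ahead of a larger one.* For entries this follows from the numbering. Two tickets inside the section were in increasing order when the later one was issued, and regularity prevents them from swapping twice.

Let $h(r,t)\in\mathbb Z^R$ count the first $r$ tickets of the row at time $t$ by class. Let $H$ be the set of all these vectors in the period, and define

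$$Ph=\Big(\sum_ah_a,\ \sum_aa\,h_a\Big)\in\mathbb Z^2.$$

We first show that $Ph$ determines $h\in H$. Take a prefix $I$ of the row, and a prefix $I'$ at the same or a later time. Every ticket of $I\setminus I'$ has passed every ticket of $I'\setminus I$, and so is smaller than it.

The difference $d$ of the two count vectors therefore has nonnegative entries followed by nonpositive entries. Some half-integer $c\in[\frac12,R+\frac12]$ then satisfies $(c-a)d_a\ge|d_a|/2$ for all $a$. Summing over $a$ gives

$$\|d\|\le4R\,|Pd|.$$

Thus $Ph\mapsto h$ is a well-defined Lipschitz map. Extend it coordinatewise to a Lipschitz map on $\mathbb R^2$. Since $0\in H$ and $|Ph|\le6RM$, multiplying by a cutoff at scale $RM$ gives a $C$-Lipschitz map $F:\mathbb R^2\to\mathbb R^R$. It is supported in a disc of radius $CM$ and satisfies $F(Ph)=h$ on $H$.

Let $\varphi_m$ be the Gaussian with Fourier transform $e^{-m^2|\zeta|^2}$, and put

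$$A_m(y)=\nabla(F*\varphi_m)(y),\qquad\Delta_m(y,u)=\frac{F(y+mu)-F(y)}m-A_m(y)u.$$

Fix $\eta\in(0,1)$. Call $h\in H$ *flat at scale $m$* if $\|\Delta_m(Ph,u)\|\le\eta$ for all $|u|\le12R$. In that case the linear map $A=A_m(Ph)$ has norm at most $C$, and

$$\|h'-h-AP(h'-h)\|\le\eta m\quad\text{for all }h'\in H\text{ with }\|h'-h\|\le6m.\tag{4}$$

**Lemma 3.** *There are at most $C\eta^{-6}M^2$ pairs $(h,m)$, with $h\in H$ and $m\in\{1,2,4,\dots\}$, for which $h$ is not flat at scale $m$.*

*Proof.* The Fourier transform of $\Delta_m(\cdot,u)$ is $\hat F(\zeta)$ multiplied by

$$m^{-1}\big(e^{im\zeta\cdot u}-1-im(\zeta\cdot u)e^{-m^2|\zeta|^2}\big).$$

For $|u|\le13R$, this factor has modulus at most $C|\zeta|\min\{m|\zeta|,(m|\zeta|)^{-1}\}$. The squares of these minima have a bounded sum over dyadic $m$. By Plancherel's theorem,

$$\sum_m\int_{|u|\le13R}\int_{\mathbb R^2}\|\Delta_m\|^2\,dy\,du\le C\int|\nabla F|^2\le CM^2.\tag{5}$$

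On this domain $\Delta_m$ is $C$-Lipschitz in $(y,u)$, uniformly for $m\ge1$. If $h$ is not flat, then $\|\Delta_m\|\ge\eta/2$ on a four-dimensional ball of radius $\eta/C<1/2$ about some point $(Ph,u)$. For fixed $m$ these balls are disjoint, because the points $Ph$ are distinct lattice points. Each contributes at least $\eta^6/C$ to (5). ∎

### D. Conflicts Within an Epoch

Consider an epoch of a regular period, starting at time $t_0$. Let its block occupy places $r_0+1,\dots,r_0+m$ of the row. The *vectors of the epoch* are the values that $h(r,t)$ takes during it for $r_0\le r\le r_0+m$. They lie within $3m$ of $h(r_0,t_0)$, and hence within $6m$ of one another.

For $a<b$, let $X_{ab}$ count the overtakings of class $b$ by class $a$ inside the block during the epoch. Given $s$ and $m$, the expected number of conflicts among these, minus $\gamma_K$ times their number, is $\sum_{a<b}\omega_{ab}X_{ab}$.

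**Lemma 4.** *If some vector of the epoch is flat at scale $m$, then*

$$\Big|\sum_{a<b}\omega_{ab}X_{ab}\Big|\le C\eta m^2+m.$$

*Proof.* For a closed polygon $z=(z_k)$ in $\mathbb R^R$, define the translation-invariant signed area

$$\Omega(z)=\tfrac12\sum_kz_k^\top\omega z_{k+1}.$$

At time $t$, form a closed polygon from four paths:

1. the successive values of $h(r_0,\cdot)$ from $t_0$ to $t$;
2. the path $h(\cdot,t)$ across the block;
3. the successive values of $h(r_0+m,\cdot)$ from $t$ back to $t_0$;
4. the path $h(\cdot,t_0)$ back across the block.

Initially $\Omega=0$. An overtaking inside the block replaces consecutive steps $e_a,e_b$ by $e_b,e_a$, which lowers $\Omega$ by $\omega_{ab}$. An entry replaces one side of a triangle with sides $e_a$, $e_b$, $e_a-e_b$ by the other two, which changes $\Omega$ by at most $1/2$. The final polygon $z$ has length at most $4m$ and satisfies

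$$\Big|\Omega(z)+\sum_{a<b}\omega_{ab}X_{ab}\Big|\le m/2.$$

Translate the flat vector to the origin and put $y_k=APz_k$. By (4), $\|z_k-y_k\|\le\eta m$. The polygon $y$ has length at most $Cm$. Antisymmetry gives

$$\Omega(z)-\Omega(y)=\tfrac14\sum_k(z_k-y_k)^\top\omega\big((z+y)_{k+1}-(z+y)_{k-1}\big),$$

which is at most $C\eta m^2$ in absolute value.

Let $A_1,A_2$ be the columns of $A$. Then $\Omega(y)$ equals $A_1^\top\omega A_2$ times the signed area of the planar polygon $Pz$. That area has absolute value at most $Cm^2$.

Finally, $mw=h(r_0+m,t_0)-h(r_0,t_0)$, so (4) gives $\|APw-w\|\le2\eta$. The first coordinate of $Pw$ is $1$. By antisymmetry and Lemma 2,

$$|A_1^\top\omega A_2|=|(APw)^\top\omega A_2|=|(APw-w)^\top\omega A_2|\le C\eta.$$

Hence $|\Omega(y)|\le C\eta m^2$, and the lemma follows. ∎

### E. A Universal Conflict Rate

**Theorem 1.** *For every $K\ge2$ and $\varepsilon>0$ there are parameters $R,J$ and a constant $C_{K,\varepsilon}$ such that, on every fixed scenario, rule (3) satisfies*

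$$|\mathbb EN_c-\gamma_KX|\le\varepsilon X+C_{K,\varepsilon}(n+p),\qquad\mathbb EN_l\le\varepsilon X+C_{K,\varepsilon}\,n.$$

*Proof.* Let $B_m$ and $B_M$ count the overtakings across block cuts and section cuts. Given $m$, their means are $X/m$ and $X/M$. The total numbers $\Pi$ of periods and $\Pi'$ of epochs satisfy

$$\Pi\le\frac nM+2+\frac{2B_M}M,\qquad\Pi'\le\frac Mm\Pi+\frac{2B_m}m.$$

With $W=2X+3M^2n$, it follows that

$$\mathbb E[M^2\Pi]\le W,\qquad\mathbb E[m^2\Pi']\le2W.$$

An epoch involves at most $2m$ lane assignments. Therefore $\mathbb EN_l\le\mathbb E[2Km\Pi']\le4K2^{-J}W$.

Write $N_c-\gamma_KX$ as a sum over overtakings, with each term of absolute value at most $1$. Divide the overtakings into five groups, placing each in the first group that applies.

1. *Across a block cut.* Their expected number is at most $2^{-J}W$.

2. *In an irregular period.* A period issues at most $2M$ tickets. Each repeated overtaking of two tickets is preceded by a mark on one of them since their last overtaking, and each mark serves at most $2M$ pairs. A period with $p'\ge1$ marks thus has at most $2M^2+2Mp'\le4M^2p'$ overtakings inside its section. The total is at most $4M^2p$.

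3. *Within a class.* A class has at most $4M/R$ tickets, so a regular period has at most $8M^2/R$ such overtakings. The expected total is at most $8W/R$.

4. *In an epoch with no flat vector.* Assign to the overtaking its classes $a<b$ and the count vector $h$ of the tickets behind the pair. In the row, the $(h_a+1)$th occurrence of class $a$ is passing the $(h_b+1)$th occurrence of class $b$. This happens at most once, since class $b$ never passes class $a$. Each non-flat $h$ therefore accounts for at most $R^2$ overtakings. Given $s$, the set $H$ does not depend on $m$. Averaging Lemma 3 over the $J$ values of $m$ bounds the expected total by $C\eta^{-6}W/J$.

5. *All others.* By Lemma 4, their expected contribution has absolute value at most $2(C\eta+2^{-J})W$.

Altogether,

$$|\mathbb EN_c-\gamma_KX|\le\Big(\frac8R+C\eta+\frac C{\eta^6J}+\frac3{2^J}\Big)W+4M^2p.$$

Choose $R$, then $\eta$, then $J$, so that the bracket and $4K2^{-J}$ are both at most $\varepsilon/2$. ∎

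The term in $p$ cannot be dropped. Let $2K$ vehicles reverse their order again and again. Each reversal has $K(2K-1)$ overtakings and forces at least $K$ conflicts or lane changes. The ratio $1/(2K-1)$ exceeds $\gamma_K$ for $K\ge3$.

### F. Two Lanes

On the two-lane road of [2], Theorem 1 gives about $2\gamma_2\approx0.727$ swerves per overtaking. A planner who knows the scenario can do slightly better.

**Theorem 2.** *If $K=2$ and $p=0$, some plan has $N_s\le2X/3$.*

*Proof.* Form the plane graph whose vertices are the overtakings and whose edges join consecutive overtakings of a vehicle. It is simple because $p=0$, and it has at most $2X$ edges. We treat each component separately.

At each vertex, put the two vehicles in different lanes. An edge costs one lane change if its vehicle has different lanes at its two ends. Reversing the choices at a set of vertices alters the set of costly edges by a cut, that is, by an even subgraph of the dual. The attainable sets of costly edges are therefore the $\mathcal T$-joins of the dual, for a fixed vertex set $\mathcal T$. These are the edge sets with odd degree exactly at $\mathcal T$.

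By Edmonds and Johnson [13], the least size of a $\mathcal T$-join equals the least total of nonnegative edge weights that give weight at least $1$ to every cut splitting $\mathcal T$ into odd parts. Every such cut has at least three edges, since the primal graph is simple. Weight $1/3$ on each edge is therefore feasible. ∎

### G. A Bound for Each Vehicle

The constant $C_{K,\varepsilon}$ obtained above is very large. For braking columns, inverse-square behaviour already appears when $n$ is polynomial in $K$.

**Theorem 3.** *Every braking column has a plan in which each vehicle swerves $O(n/K^2+K^5)$ times, with an absolute implied constant.*

*Proof.* We use Matoušek's partition theorem [14]. For $2\le\nu<n$, any $n$ points in the plane can be split into groups of between $\nu$ and $2\nu$ points, each enclosed in a simplex, so that every line crosses $O(\sqrt{n/\nu})$ simplices. Here crossing means meeting without containing.

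Apply this to the points $(x_i^0,\beta_i)$ with $\nu=\max\{3,\lceil cn/K^2\rceil\}$. For a large constant $c$, there are at most $K^2$ groups and every line crosses at most $K$ simplices. If $\nu\ge n$, use a single group.

At time $t$, each group spans an interval of road. The parameter points that give a fixed position at time $t$ form a line. This line contains no whole group, because three vehicles are never level. So each position lies in at most $K$ intervals, and the intersection graph of the intervals is $K$-colourable. Use the colours as lanes.

The times at which one group lies wholly behind another form an interval, because gaps are affine in $t^2$. The graph therefore changes $O(K^4)$ times, and recolouring costs each vehicle $O(K^5)$ lane changes. Conflicts occur only within groups, so each vehicle has at most $2\nu$ of them. ∎

## V. Validation and Results

We first show that the rates in Theorems 1 and 2 cannot be improved. We then check the model against the kinematic bicycle.

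### A. Lower Bound Validation

Any generic finite family of lines $y=y_i+s_i\tau$, restricted to $0\le\tau\le\ell$, is realized by a braking column. Put $\tau=t^2/2$, $x_i^0=cy_i$ and $\beta_i=\bar\beta-cs_i$. Here $\bar\beta$ lies strictly between the two RSS decelerations, $c>0$ is small, and the initial speed is large enough that no vehicle stops.

Let $D\ge2K$ be a multiple of $K$, and put $\delta=\pi/D$. Take $D$ families of parallel lines with unit spacing, whose successive directions differ by $\delta$. Choose the offsets and the overall rotation generically. Keep the lines that meet $Q=[0,\ell]\times[0,\ell^2]$, and let $\ell\to\infty$ with $D$ fixed.

Give a pair of directions at angle $\phi$ the weight $\sin\phi$. This is the density of crossings between their two families. The pairs among $k$ consecutive directions have total weight

$$S(k)=\sum_{i=1}^{k-1}(k-i)\sin i\delta=\frac{k\sin\delta-\sin k\delta}{4\sin^2(\delta/2)}.\tag{6}$$

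The kept lines stay within $O(\ell)$ of $Q$. Hence $n=O(\ell^2)$ and $X=(1+o(1))S(D)\ell^3$, so $X/n\to\infty$.

**Theorem 4.** *Let $K\ge2$ and $\varepsilon>0$. For each of the following statements, there are braking columns with $X/n$ arbitrarily large on which it holds for every plan.*

*(a) $N_c+\Lambda N_l\ge(\gamma_K-\varepsilon)X$, where $\Lambda$ depends only on $K$ and $\varepsilon$.*

*(b) $N_s\ge X/(2K^2)$.*

*(c) $N_s\ge(2/3-\varepsilon)X$, if $K=2$.*

*Proof.* Any $k$ of the directions have total weight at least $S(k)$. Indeed, their cyclic gaps are at least $\delta$ and sum to $\pi$, and the weight is a concave function on this simplex of gaps. Its minimum is attained at a vertex, where all gaps but one equal $\delta$.

The right side of (6) is convex on $[0,D]$. So any division of the directions among $K$ lanes has same-lane weight at least $\Sigma=K\,S(D/K)$.

Put $r=1/\sin\delta$. For a point $z\in Q$ farther than $r+1$ from the boundary, select the nearest line of each family. Each selected line is within $1/2$ of $z$. It therefore meets all the other selected lines within distance $r$ of its point nearest to $z$.

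Call a selected line *disturbed* if its vehicle changes lane on that stretch, and let $d(z)$ count the disturbed lines. Let $f(z)$ be the total weight of the selected pairs whose overtaking is a conflict.

Two lines at angle $\phi$ are both selected on a set of area at most $1/\sin\phi$. A lane change disturbs its line on a set of area at most $2r$. Therefore

$$\int f\le N_c,\qquad\int d\le2rN_l,$$

where the domain of integration has area $(1-o(1))\ell^3$.

(a) If $d(z)=0$ then $f(z)\ge\Sigma$. Thus $f+\Sigma d\ge\Sigma$, and integration gives

$$N_c+2r\Sigma N_l\ge\Big(\frac\Sigma{S(D)}-o(1)\Big)X=\Big(1-\frac{K\sin(\pi/K)}{D\sin(\pi/D)}-o(1)\Big)X.$$

Take $D$ large and $\Lambda=2r\Sigma$.

(b) Take $D=2K$. Among the $2K-d(z)$ undisturbed lines, at least $K-d(z)$ pairs share a lane. Each pair has weight at least $1/r$, so $f+d/r\ge K/r$. Integration and (6) give

$$2N_s\ge N_c+2N_l\ge\Big(2\sin^2\frac\pi{4K}-o(1)\Big)X.$$

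Finally, $K^2\sin^2(\pi/(4K))\ge4\sin^2(\pi/8)>1/2$.

(c) Use instead the three families of the trihexagonal tiling, generically rotated. The column has $(2/3-o(1))X$ triangular faces. These share no side, and each crossing is a corner of at most two of them. On two lanes, each triangle has a lane change on a side or a conflict at a corner. So $N_l+2N_c$ is at least the number of triangles. ∎

### B. Bicycle Model Validation

The swerve of [2] consists of two circular arcs driven at constant speed $v$. Let $\alpha$ be the lane width and $a^{\text{lat}}_{\min}$ the lateral acceleration. For large $v$, the swerve lasts

$$\frac{2R_c}v\arccos\Big(1-\frac\alpha{2R_r}\Big),\qquad R_r\sim R_c=\frac{v^2}{a^{\text{lat}}_{\min}}.$$

This tends to $2\sqrt{\alpha/a^{\text{lat}}_{\min}}$, whereas braking times grow with $v$.

Scale a scenario by replacing $x_i(t)$ with $\lambda^2x_i(t/\lambda)$. Accelerations are unchanged, speeds grow by $\lambda$, and gaps grow by $\lambda^2$, as braking distances do.

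**Theorem 5.** *Fix a scenario with positive continuous speeds and piecewise constant accelerations, and fix a lane plan. For all large $\lambda$, kinematic bicycles narrower than a lane can follow the scaled scenario to within $O(\lambda)$ without collision. They use $N_s$ two-arc swerves, and none brakes or accelerates while swerving.*

*Proof.* Replace each conflict by a short excursion to an adjacent lane, and split longer moves into single-lane moves. This gives a conflict-free plan with $N_s$ moves at distinct times.

For a move at time $t$, start a swerve at time $\lambda t$. Outside its swerves, each vehicle applies its prescribed acceleration. The swerves last $O(1)$, so speed errors are $O(1)$ and position errors are $O(\lambda)$.

Choose a closed neighbourhood of each overtaking time that contains no move. For large $\lambda$, the pair concerned drives straight in different lanes throughout the scaled neighbourhood. Outside the neighbourhoods of its own overtakings, every pair is separated longitudinally by at least $c\lambda^2-O(\lambda)$, for some $c>0$. ∎

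### C. Results

**Corollary 1.** *Fix $K\ge2$, and consider sequences of scenarios with $p=0$ and $X/n\to\infty$.*

*(a) Every such sequence has plans with $N_l=o(X)$ and $N_c\le(\gamma_K+o(1))X$. No smaller constant has this property.*

*(b) Let $\sigma_K$ be the least constant such that every such sequence has plans with $N_s\le(\sigma_K+o(1))X$. Then $\sigma_2=2/3$, and*

$$\frac1{2K^2}\le\sigma_K\le2\gamma_K<\frac{\pi^2}{3K^2}.$$

*Proof.* In Theorem 1, choose an outcome for which $N_c+\varepsilon^{-1/2}N_l$ is at most its mean. Letting $\varepsilon\to0$ slowly gives the plans in (a), and hence $\sigma_K\le2\gamma_K$. The remaining claims follow from Theorems 2 and 4. ∎

The upper bounds $\gamma_K$ and $2\gamma_K$ need only $n+p=o(X)$. By Lemma 1, they hold whenever each vehicle has a bounded number of constant-acceleration phases and $X\ge n^{3/2+c}$ for a fixed $c>0$.

**Table I.** Worst-case limiting fraction of overtakings that are conflicts.

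| Lanes $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| No lane changes | 50% | 33.3% | 25% | 20% | 16.7% |
| $o(X)$ lane changes | 36.3% | 17.3% | 10.0% | 6.5% | 4.5% |

Theorem 1 also yields a bound of Szemerédi–Trotter type.

**Corollary 2.** *Fix $k>K\ge2$. As $n\to\infty$, any $n$ lines in the real plane have at most $\big(\frac{\gamma_K}{2(k-K)}+o(1)\big)n^2$ points that lie on $k$ or more of them.*

*Proof.* Rotate generically, and translate each line slightly. This gives a scenario with $p=0$ and $X\le n^2/2$. Around the original points there are disjoint small discs, in each of which $k$ lines cross pairwise. Every plan has at least $k-K$ conflicts or lane changes in each disc. Now apply Theorem 1 to $N_c+N_l$. ∎

For $K=\lfloor2k/3\rfloor$ and large $k$, the coefficient is asymptotic to $9\pi^2/(16k^3)\approx5.55/k^3$. Székely's argument [15], combined with the recent crossing lemma constant $2/27$ [16], gives $6.75/k^3$. Our improvement applies only when $n\to\infty$ with $k$ fixed.

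## VI. Conclusions

We determined the worst-case rate of evasive swerves on $K$ lanes for prescribed motions with many overtakings per vehicle and few repeats. With negligibly many planned lane changes, the rate is $1-\frac K\pi\sin\frac\pi K$. Knowledge of the future does not improve it.

These results are asymptotic. With the parameters of [2], a swerve lasts about 2.7 s, which is not negligible at ordinary road speeds. Bounds that account for this duration remain open, as does the exact value of $\sigma_K$ for $K\ge3$. We also do not know whether the same rate is attainable online when the longitudinal motions react to the lanes chosen.
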